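\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\nn}{\mathfrak n}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\Ga}{\mathrm{G}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\diag}{\mathrm{diag}}
\begin{document}

\title{When Does Bayesian Empirical Likelihood Select Variables Better Than the Gaussian Likelihood?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian empirical likelihood (BEL) for linear regression uses only the least squares equations, and in fixed dimension it has no first-order advantage over the Gaussian likelihood. Simulations nevertheless suggest that it selects variables better for some non-normal errors. We prove that this advantage is real when the number of covariates $p$ is a small constant fraction of the sample size $n$, and we determine when it occurs. For a Gaussian design and any symmetric log-concave product prior, including the LASSO prior, we describe the marginals of the unmodified BEL posterior through a scalar normal model, whose parameters we compute to first order in $p/n$. At any fixed false positive rate, BEL finds more true variables than the Gaussian likelihood if the kurtosis of the errors is below an explicit threshold in $(1,3]$, and fewer if it is above. For the flat prior the threshold is $3$. Below it, the BEL posterior mean has smaller risk than least squares and exactly recovers supports that no thresholding of least squares can recover. The main tool is a Wasserstein approximation of the BEL posterior, whose support need not be convex, by a strongly log-concave distribution.
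\end{abstract}

\section{Introduction}

Empirical likelihood (EL) was introduced by Owen (1988) and carried over to linear regression by Owen (1991). It turns estimating equations into a likelihood without a model for the errors. When these are the least squares equations, the EL is maximized at the least squares estimator. It is therefore valued in regression for robust inference, and no gain in efficiency is expected from it.

Much work has gone into letting $p$ grow. Normal limits for the EL ratio at the true parameter were obtained by Hjort et al.\ (2009) for $p=o(n^{1/3})$, by Chen et al.\ (2009) for rates approaching $n^{1/2}$, and by Shen and Xu (2026) for $p=o\{(n/\log n)^{2/3}\}$. Tang and Leng (2010) proved an oracle property for penalized EL. Larger dimensions have been reached by changing the likelihood (Lahiri and Mukhopadhyay, 2012; Chang et al., 2018).

Bayesian empirical likelihood (BEL) multiplies the EL by a prior (Lazar, 2003). Its higher-order behavior in fixed dimension was studied by Fang and Mukerjee (2006), Zhong and Ghosh (2016), and Vexler et al.\ (2014); the last paper reports simulations in which EL posterior means improve on classical estimators. Tang and Yang (2022) and Chang et al.\ (2024) analyze penalized variants. The non-convex support of the posterior is a well-known difficulty (Chaudhuri et al., 2017; Ng et al., 2025). Bedoui and Lazar (2020) combined BEL with shrinkage priors. Our starting point is Cheng and Zhao (2022), who give posterior and selection consistency results for such priors under conditions that force $p=o(n^{1/2})$. In their simulations $p/n$ lies between $0.02$ and $0.2$, and BEL LASSO usually beats the Bayesian LASSO of Park and Casella (2008) when the errors are bimodal. Consistency cannot explain this, since it does not distinguish the two methods.

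In this paper we compare the two posteriors when $p/n\to\kappa>0$. For small $\kappa$, each behaves as if every coefficient had been observed once with normal noise of some variance $\tau^2$. We prove that
\[
\tau^2_{\EL}-\tau^2_{\Ga}=\kappa\{2(\mu_4-3)R+(\mu_4-1)D\},
\]
up to $O(\kappa^{4/3})$. Here $\mu_4$ is the kurtosis of the errors, and $R$ and $D$ are the risk and the mean squared shrinkage of the prior in a scalar normal model. The sign of this expression decides which method selects better. Thus misspecification of the normal model does not by itself favor BEL: errors with $\mu_4>3$ always favor the Gaussian likelihood.

The closest results in the proportional regime are those of Barbier et al.\ (2021) and S\'aenz and Sur (2026). The latter show that posterior marginals in generalized linear models are Gaussian tilts of the prior. Both require a concave log-likelihood that is a sum over observations, and the log EL has neither property. We use leave-one-out arguments in the tradition of these papers, of Talagrand (2011) and of El Karoui et al.\ (2013). The additional steps are a reduction of the BEL posterior to a log-concave one, and a leave-one-out calculation that carries the Lagrange multiplier along.

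Section 2 sets up the two posteriors and Section 3 states the main results. Section 4 constructs the log-concave approximation. Section 5 returns to the published simulations, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material that follows.

\section{BEL for variable selection}

\subsection{BEL for linear models}

Let $y=X\beta_0+\epsilon$, where $X$ is $n\times p$ with rows $x_i^T$. With $U_i(\beta)=x_i(y_i-x_i^T\beta)$, the EL ratio is
\[
L(\beta)=\sup\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iU_i(\beta)=0\Big\},
\]
and $L(\beta)=0$ if no such weights exist. Put $b=\beta-\beta_0$. By convex duality (Owen, 2001),
\begin{equation}\label{dual}
\ell(b):=-\log L(\beta)=\sup_\lambda\sum_i\log\{1+(\epsilon_i-x_i^Tb)\,x_i^T\lambda\}\in[0,\infty],
\end{equation}
where $\lambda$ ranges over the vectors for which all the logarithms are defined.

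The prior has density proportional to $\exp\{-\sum_jP(\beta_j)\}$. The choice $P(t)=\gamma|t|$ gives BEL LASSO; ridge, elastic net and the flat prior $P\equiv0$ are also allowed. The BEL posterior $\Pi^{\EL}$ is proportional to the prior times $L(\beta)$. The Gaussian posterior $\Pi^{\Ga}$ is proportional to the same prior times $\exp(-\|y-X\beta\|^2/2)$. We choose units in which the errors have variance $1$ and the entries of $X$ have variance $1/n$. The coefficients are then measured in standard errors, and $\Pi^{\Ga}$ uses the true error variance.

\subsection{A scalar model}

Let $\nu(y,\omega)$ be the distribution on $\mathbb R$ with density proportional to $\exp\{-P(t)-(t-y)^2/(2\omega^2)\}$. Let $m(y,\omega)$ be its mean and $m(y)=m(y,1)$. Let $B$ represent a typical true coefficient, let $Z\sim N(0,1)$ be independent of $B$, and put $Y=B+Z$. Define
\[
R=E\{m(Y)-B\}^2,\qquad D=E\{m(Y)-Y\}^2,\qquad V=E\,m'(Y).
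\]
The derivative $m'(y)$ is the variance of $\nu(y,1)$, so $m$ is strictly increasing and $R>0$. Stein's identity gives $V=E[Z\{m(Y)-B\}]$, and hence $D=1-2V+R$.

\section{Posterior marginals and variable selection efficiency}

We write $W_2$ for the quadratic Wasserstein distance and use three conditions.

\begin{description}
\item[Condition 1] The entries of $X$ are independent $N(0,1/n)$, and $p/n\to\kappa>0$.
\item[Condition 2] The errors are i.i.d.\ from a fixed law and independent of $X$. They have mean $0$, variance $1$ and finite moments $\mu_k=E\epsilon_1^k$ of all orders.
\item[Condition 3] The function $P:\mathbb R\to[0,\infty)$ is even and convex. The empirical distribution of $\beta_{01},\dots,\beta_{0p}$ converges in $W_2$ to the law of $B$.
\end{description}

``With high probability'' means with probability tending to $1$ as $n\to\infty$ for fixed $\kappa$. Each theorem holds for all $\kappa\le\kappa_0$. The number $\kappa_0>0$ and the constants in $O(\cdot)$ depend only on $P$, the laws of $\epsilon_1$ and $B$, and the level $\alpha$ or exponent $K$ where one appears.

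\subsection{The posterior marginals}

Define
\begin{align*}
\tau_{\EL}^2&=1+\kappa\{(2\mu_4-5)R+(\mu_4-1)D\},&\omega_{\EL}^2&=1+3\kappa(\mu_4-2)R,\\
\tau_{\Ga}^2&=1+\kappa R,&\omega_{\Ga}^2&=1+\kappa V.
\end{align*}

\begin{theorem}\label{main}
(Posterior marginals) Under Conditions 1--3 there are random variables $\tau,\omega>0$ and $Z_1,\dots,Z_p$, on an extension of the probability space, with the following properties. The empirical distribution of the pairs $(\beta_{0j},Z_j)$ converges in $W_2$, in probability, to the law of $(B,Z)$. With high probability $\Pi^{\EL}$ is proper, its marginals $\Pi_j^{\EL}$ satisfy
\[
\frac1p\sum_{j=1}^pW_2^2\big(\Pi^{\EL}_j,\ \nu(\beta_{0j}+\tau Z_j,\omega)\big)\le\kappa^{10},
\]
and $|\tau^2-\tau_{\EL}^2|+|\omega^2-\omega_{\EL}^2|\le\kappa^{4/3}$. The same statement holds with $\Ga$ in place of $\EL$.
\end{theorem}

Here $\tau$ is the actual noise level of a coefficient, and $\omega$ is the noise level that the posterior assumes. The comparison of the two methods rests on the identity
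\[
\tau_{\EL}^2-\tau_{\Ga}^2=\kappa(2R+D)(\mu_4-\mu_*),\qquad \mu_*=1+\frac{4R}{2R+D}\in(1,3].
\]

\subsection{Variable selection and estimation}

As in the simulations of Cheng and Zhao (2022), variable $j$ is selected when its posterior mean $\bar\beta_j$ exceeds a threshold in absolute value. Fix $\alpha\in(0,1)$. Let $\mathrm{TP}(\alpha)$ be the largest proportion of non-zero coefficients selected by any threshold that selects at most a proportion $\alpha$ of the zero coefficients. Let $\phi$ be the standard normal density and $z_\alpha$ its upper $\alpha/2$ quantile.

\begin{theorem}\label{select}
(Variable selection) Assume Conditions 1--3, and that the proportion of zero coefficients tends to $\Pr(B=0)\in(0,1)$. With high probability,
\[
\mathrm{TP}^{\EL}(\alpha)-\mathrm{TP}^{\Ga}(\alpha)=c_\alpha\,\kappa\,(2R+D)(\mu_*-\mu_4)+O(\kappa^{4/3}),
\]
where $c_\alpha=\frac12E[B\{\phi(z_\alpha-B)-\phi(z_\alpha+B)\}\mid B\ne0]>0$.
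\end{theorem}

For small $\kappa$, BEL therefore finds a number of additional true variables proportional to $p$ if $\mu_4<\mu_*$, and loses such a number if $\mu_4>\mu_*$. The threshold $\mu_*$ does not depend on $\alpha$. That an effective noise level governs selection by thresholding is familiar from Wang et al.\ (2020). The same threshold applies to estimation in two natural cases.

\begin{theorem}\label{risk}
(Estimation) Assume Conditions 1--3, and that either $P\equiv0$ or $B$ has density proportional to $e^{-P}$. With high probability,
\[
\frac{\|\bar\beta^{\EL}-\beta_0\|^2-\|\bar\beta^{\Ga}-\beta_0\|^2}{p}
=\kappa\,E\{m'(Y)^2\}\,(2R+D)(\mu_4-\mu_*)+O(\kappa^{4/3}).
\]
\end{theorem}

\subsection{Exact recovery and credible intervals under the flat prior}

If $P\equiv0$, then $R=V=1$, $D=0$ and $\bar\beta^{\Ga}$ is the least squares estimator. The ratio of the two squared errors in Theorem \ref{risk} is $1+2\kappa(\mu_4-3)+O(\kappa^{4/3})$. Moreover $\tau^2_{\EL}=1+(2\mu_4-5)\kappa$ is below $1$ when $\mu_4<5/2$. In that case BEL estimates a typical coefficient more accurately than least squares would if all the other coefficients were known.

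\begin{theorem}\label{flat}
(Variable selection consistency and coverage) Assume Conditions 1--2 and $P\equiv0$. The following hold with high probability.

(a) Suppose $\beta_0$ has a fixed positive number of non-zero elements, the smallest of absolute value $c_1(2\log p)^{1/2}$. If $0<c_2<c_1$ and $c_2^2>\tau_{\EL}^2+2\kappa^{4/3}$, then thresholding $\bar\beta^{\EL}$ at $c_2(2\log p)^{1/2}$ selects exactly the non-zero elements. If $c_1^2<\tau_{\EL}^2-2\kappa^{4/3}$, then no threshold does. The same holds with $\Ga$ in place of $\EL$.

(b) For any $\beta_0$, the proportion of coefficients covered by their equal-tailed $1-\alpha$ BEL credible intervals is $1-\alpha+z_\alpha\phi(z_\alpha)(\mu_4-1)\kappa+O(\kappa^{4/3})$.
\end{theorem}

For $\mu_4<3$, part (a) gives an interval of signal strengths on which BEL is selection consistent and thresholded least squares fails.

The mode of this posterior is exactly the least squares estimator, so the gain comes from skewness. The following heuristic, which is not used in the proofs, shows how. The cubic term of $\log L$ moves the posterior mean from the mode by about $\kappa X^T(\epsilon^3-3\epsilon)$, with powers taken coordinatewise. The covariance of this shift with the least squares error is about $\kappa(\mu_4-3)$ per coordinate. Im and Schmidt (2008) add this same third-moment equation to least squares on purpose. BEL uses it implicitly, with weight $p/n$.

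\section{A log-concave approximation of the posterior}

Fix a small absolute constant $\alpha_0>0$, and put
\[
M=\kappa^{-\alpha_0},\qquad\rho=M^6\kappa^{1/2},\qquad a_i=\max\{-M,\min(\epsilon_i,M)\}.
\]
Let $\chi$ be a smooth function equal to $1$ on $[-4,4]$ and to $0$ outside $[-5,5]$. Define
\begin{align*}
g_i(\delta,s)&=\chi(\delta/\rho)\chi(s/\rho)\big[\log\{1+(a_i-\delta)s\}-(a_i-\delta)s+a_i^2s^2/2\big],\\
f_i(\delta,s)&=(\epsilon_i-\delta)s-a_i^2s^2/2+g_i(\delta,s),
\end{align*}
with $g_i=0$ wherever the cutoff vanishes. Then
\begin{equation}\label{exact}
f_i(\delta,s)=\log\{1+(\epsilon_i-\delta)s\}\quad\text{if }|\epsilon_i|\le M\text{ and }|\delta|,|s|\le4\rho.
\end{equation}
In analogy with (\ref{dual}), let
\[
F(b,\lambda)=\sum_if_i(x_i^Tb,x_i^T\lambda),\qquad H(b)=\max_\lambda F(b,\lambda).
\]
Let $Q$ have density $\pi(b)e^{-H(b)}/\cZ_0$, where $\pi(b)=\exp\{-\sum_jP(\beta_{0j}+b_j)\}$. We identify distributions of $b$ and of $\beta=\beta_0+b$.

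\begin{theorem}\label{approx}
(Log-concave approximation) Assume Conditions 1--3 and fix $K>0$. With high probability, $\nabla^2H\succeq I/2$ everywhere, $\Pi^{\EL}$ is proper, and $W_2^2(\Pi^{\EL},Q)\le p\kappa^K$.
\end{theorem}

The distribution $Q$ involves the unobserved errors and serves only for analysis. The functions $\ell$ and $H$ are not uniformly close, since the multiplier that defines $H$ can be infeasible in (\ref{dual}). The proof restores feasibility by a perturbation chosen from a lattice. This bounds $e^{-\ell}$ by a sum of tractable terms, one for each lattice point, whose total mass can be controlled.

\section{Comparison with a published simulation study}

Cheng and Zhao (2022, Tables 3--5) use independent normal covariates, as in Condition 1. Their non-normal errors are an equal mixture of $N(3,1)$ and $N(-3,1)$, which has kurtosis $1.38$. For this law $\mu_4<\mu_*$ whenever $D<8.5R$. Of their twelve mixture settings, BEL LASSO has a smaller reported mean squared error than the Bayesian LASSO in nine, the same in two, and a larger one in one. For normal errors and a LASSO prior, $\mu_4=3>\mu_*$. Of their six normal settings, BEL LASSO has a larger error in three, the same in two, and a smaller one in one.

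This pattern agrees with the signs found in Section 3. It is not a test of the constants, because those experiments have $p\le20$ and use data-driven tuning. We have not run new simulations.

\section{Discussion}

When $p/n$ tends to a small positive constant, BEL and the Gaussian likelihood differ at leading order in power and in risk, and one inequality on the kurtosis tells which selects better. A practical consequence is that errors with high kurtosis are a poor reason to prefer BEL for variable selection in this regime.

The results have limits. They are expansions in $\kappa$, and the proofs give no useful numerical value for $\kappa_0$. They do not decide the boundary case $\mu_4=\mu_*$. The design is Gaussian and independent of the errors. The penalty is convex and fixed, which excludes SCAD and estimated hyperparameters. Exact support recovery is proved only for the flat prior.

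\section*{SUPPLEMENTARY MATERIAL}

\subsection*{S1. Preliminaries}

Throughout, $\kappa$ is sufficiently small, and statements about the data hold with high probability. Positive constants $c,C$ do not depend on $n$ or $\kappa$. Put $\eta=M^9\kappa^{1/2}$ and $\xi=X^T\epsilon$. Only finitely many powers of $M$ are compared with positive powers of $\kappa$, and $\alpha_0$ is small enough for those comparisons.

The symbol $\nn$ denotes a nonnegative quantity, depending only on the data and changing from line to line, such that for every $K$ we have $\nn\le n\kappa^K$ with high probability once $\kappa$ is small enough. By Condition 2, $\sum_i\epsilon_i^21(|\epsilon_i|>M/2)\le\nn$.

We use the following standard inequalities (Bobkov and Ledoux, 2000). Suppose $\mu$ has density $e^{-W}$, with $W(x)-\sigma\|x\|^2/2$ convex. Then $\mathrm{var}_\mu(T)\le E_\mu\|\nabla T\|^2/\sigma$ (the Poincar\'e inequality). An $L$-Lipschitz function is sub-Gaussian about its mean, with variance proxy $L^2/\sigma$. For another distribution $\mu'$,
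\begin{equation}\label{T2}
W_2^2(\mu',\mu)\le\frac2\sigma\mathrm{KL}(\mu'\,|\,\mu)\le\frac1{\sigma^2}E_{\mu'}\Big\|\nabla\log\frac{d\mu'}{d\mu}\Big\|^2.
\end{equation}

For a set $S$ of rows, $X_S$ denotes the corresponding submatrix.

\begin{lemma}\label{design}
(a) In probability, $\max_i|\|x_i\|^2-\kappa|\to0$ and $\|\xi\|^2/p\to1$. For each fixed bounded function $w$,
$\|X^T\diag\{w(\epsilon_i)\}X-Ew(\epsilon_1)I\|\le C\|w\|_\infty\kappa^{1/2}$.

(b) For each fixed $\varphi\in(0,1/2)$, $\max_{|S|\le\varphi n+1}\|X_S\|^2\le C\{\kappa+\varphi\log(1/\varphi)\}$.

(c) There is a constant $c_0>0$ such that, for every $h\in\mathbb R^p$, at least $c_0n$ indices satisfy both $|\epsilon_i|\ge1/2$ and $|x_i^Th|\ge c_0\|h\|/\sqrt n$.

(d) For every $z\in\mathbb R^n$, $\|z\|\le2\kappa^{-1/2}\|X^Tz\|+\|z\|_1/(\kappa\sqrt n)$.

(e) There is $b_*\in\mathbb R^p$ with $\|b_*\|^2\le\nn$ such that $e=\epsilon-Xb_*$ satisfies $\|e\|_\infty\le M$.
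\end{lemma}

\begin{proof}
Part (a) follows from Bernstein's inequality and a net of the sphere, conditionally on $\epsilon$. Part (b) follows from a union bound and $\Pr(\sqrt n\|X_S\|>\sqrt{|S|}+\sqrt p+t)\le e^{-t^2/2}$. See Vershynin (2018) for both.

For (c), let $\pi_0=\Pr(|\epsilon_1|\ge1/2)>0$. By (a), $\sum_{|\epsilon_i|\ge1/2}(x_i^Th)^2\ge\pi_0\|h\|^2/2$. For small $c_0$, any $c_0n$ terms contribute at most $\pi_0\|h\|^2/4$ by (b). The terms below the threshold contribute at most $c_0^2\|h\|^2$, and we take $c_0^2<\pi_0/4$.

For (d), it suffices to consider $T=\{z:\|z\|=1,\ \|z\|_1\le\kappa\sqrt n\}$. Gordon's (1988) theorem states that $\min_T\sqrt n\|X^Tz\|\ge\sqrt{p-1}-w(T)-t$ with probability at least $1-e^{-t^2/2}$, where $w(T)=E\sup_Tg^Tz$ for a standard normal vector $g$. Splitting $g$ at the level $2\{\log(1/\kappa)\}^{1/2}$ gives $w(T)\le C\kappa\{n\log(1/\kappa)\}^{1/2}\le\sqrt p/4$. Hence $\|X^Tz\|\ge\kappa^{1/2}/2$ on $T$.

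Part (e) is a Kashin-type representation; compare Lyubarskii and Vershynin (2010). Let $u=\|(|\epsilon|-M/2)_+\|$, so $u^2\le\nn$. By (d), every $z$ satisfies
\[
z^T\epsilon\le(M/2)\|z\|_1+u\|z\|\le M\|z\|_1+2u\kappa^{-1/2}\|X^Tz\|.
\]
The right side is the support function of $[-M,M]^n+\{Xb:\|b\|\le2u\kappa^{-1/2}\}$. This compact convex set therefore contains $\epsilon$.
\end{proof}

Call the data \emph{regular} if $\|X^TX-I\|\le\eta$, $\|X^T\diag(a_i^2)X-I\|\le\eta$ and $\|\xi\|\le2\sqrt p$. Lemma \ref{design}(a) shows that the data are regular. The next lemma is deterministic, and also applies to regular data obtained by deleting rows or a fixed number of columns. Let $\lambda(b)$ maximize $F(b,\cdot)$, and let $Q^\circ$ be the product measure proportional to $\pi(b)\exp(-\|b-\xi\|^2/2)$.

\begin{lemma}\label{regular}
For regular data, uniformly and in operator norm,
\[
F_{bb}=O(\eta),\quad F_{b\lambda}=-I+O(\eta),\quad F_{\lambda\lambda}=-I+O(\eta),\quad\nabla\lambda=-I+O(\eta),\quad\nabla^2H=I+O(\eta).
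\]
Moreover $\|\lambda(b)-(\xi-b)\|\le C\eta(\|b\|+\sqrt p)$, $W_2(Q,Q^\circ)\le C\eta\sqrt p$, $E_Q(\|b\|^2+\|\lambda(b)\|^2)\le Cp$ and $\cZ_0\ge e^{-Cp}$.
\end{lemma}

\begin{proof}
Dropping the index $i$, the bracket in the definition of $g$ has the power series
\begin{equation}\label{series}
a\delta s^2+\tfrac13a^3s^3-\tfrac12\delta^2s^2-a^2\delta s^3-\tfrac14a^4s^4+(\text{terms of degree at least }5\text{ in }\delta,s).
\end{equation}
Since $M\rho$ is small, the derivatives of $g$ of order $k\le3$ are bounded by $CM^3\rho^{3-k}$. As $M^3\rho=\eta$, this gives the three blocks of $\nabla^2F$. The next two claims follow from $\nabla\lambda=-F_{\lambda\lambda}^{-1}F_{\lambda b}$ and $\nabla H(b)=F_b(b,\lambda(b))$.

At the origin, $F_b=0$ and $F_\lambda=\xi$. Integrating $\nabla^2F$ shows that $\lambda(b)-(\xi-b)$ and $\nabla H(b)-(b-\xi)$ have norm at most $C\eta(\|b\|+\sqrt p)$. Since $|m(y)|\le|y|$ and $m'\le1$, we have $E_{Q^\circ}\|b\|^2\le Cp$. Now (\ref{T2}) bounds $W_2(Q,Q^\circ)$, and the moment bound follows. Finally, $F(b,0)=0$ and strong concavity give $H(b)\le C(\|b\|^2+p)$. Integration over $\beta\in[-1,1]^p$ bounds $\cZ_0$ from below.
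\end{proof}

For a vector $u$, let $N(u)=\|(|u|-\rho/32)_+\|$. This function is convex and $1$-Lipschitz. The next lemma shows that the cutoff is rarely active under $Q$.

\begin{lemma}\label{deloc}
$E_Q\{N(Xb)^2+N(X\lambda(b))^2\}\le\nn$.
\end{lemma}

\begin{proof}
Fix $K\ge2$ and $k=\lceil n\kappa^K\rceil$. For $|S|=k$, a superscript $S$ denotes an object computed without the rows in $S$. Uniformly in $S$, we have $\|X_S\|^2\le C\kappa$ and $\|\epsilon_S\|^2\le2M^2k$. Hence all the reduced data sets are regular.

Let $\bar b^S,\bar\lambda^S$ be the means of $b,\lambda^S(b)$ under $Q^S$, set to zero if the reduced data are not regular. They are independent of $X_S$ and have norm at most $C\sqrt p$. Thus $\|X_S\bar b^S\|^2$ and $\|X_S\bar\lambda^S\|^2$ are stochastically dominated by $C\kappa\chi^2_k$. By a union bound over at most $(en/k)^k$ sets, all of them are at most $C\kappa k\log(en/k)\le C\kappa Mk$. With the Poincar\'e inequality, this gives
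\[
E_{Q^S}(\|X_Sb\|^2+\|X_S\lambda^S(b)\|^2)\le C\kappa Mk\quad\text{for all }S.
\]
The gradient of $F-F^S$ at $(b,\lambda^S(b))$ has norm at most
\[
\cE(b)=C\kappa^{1/2}\{\|\epsilon_S\|+M^2\|X_Sb\|+M^2\|X_S\lambda^S(b)\|\},
\]
and $E_{Q^S}\cE^2\le C\kappa M^2k$. Strong concavity gives $\|\lambda-\lambda^S\|+\|\nabla H-\nabla H^S\|\le C\cE$. By (\ref{T2}), the means $\bar b,\bar\lambda$ under $Q$ are within $CM(\kappa k)^{1/2}$ of $\bar b^S,\bar\lambda^S$. Therefore
\[
\|X_S\bar b\|^2+\|X_S\bar\lambda\|^2\le C\kappa Mk\le(\rho/64)^2k\quad\text{for all }S.
\]
Let $S$ index the $k$ coordinates of $X\bar b$ that are largest in absolute value. All the others are then at most $\rho/64$ in absolute value. Each $x_i^T(b-\bar b)$ is sub-Gaussian under $Q$ with variance proxy $C\kappa$, so
\[
E_QN(Xb)^2\le C\rho^2k+Cn\exp(-cM^{12})\le n\kappa^K/2.
\]
The same argument applies to $X\lambda(b)$.
\end{proof}

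\subsection*{S2. Proof of Theorem \ref{approx}}

Write $\delta=Xb$ and $r=\epsilon-\delta$. With $b_*$ and $e$ from Lemma \ref{design}(e), put $d=X(b-b_*)$, so that $r=e-d$. Let $\cB=\{b:\|b\|\le M^2\sqrt p\}$ and $\cZ_\cB=\int_\cB\pi e^{-\ell}$.

\begin{lemma}\label{norm}
$\cZ_\cB\ge\cZ_0e^{-\nn}$.
\end{lemma}

\begin{proof}
Let $s=X\lambda(b)$, and let $S$ be the set of $i$ with $|\epsilon_i|>M$, $|\delta_i|>\rho$ or $|s_i|>\rho$. Put $\cE(b)=\sum_{i\in S}(\rho^2+\delta_i^2+s_i^2)$. By Lemmas \ref{regular} and \ref{deloc} and Markov's inequality, there is a subset of $\cB$ with $Q$-probability at least $1/2$ on which $\cE\le\nn$. Fix $b$ in it. Then $|S|\le c_0n/2$.

The concave function
\[
\Psi(\lambda)=\sum_{i\notin S}\log(1+r_ix_i^T\lambda)+\sum_{i\in S}r_ix_i^T\lambda
\]
dominates the objective in (\ref{dual}). By (\ref{exact}) and $F_\lambda(b,\lambda(b))=0$, at $\lambda=\lambda(b)$ we have $\Psi\le H(b)+CM^2\cE$ and $\|\nabla\Psi\|^2\le CM^4\cE$.

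Apply $\log(1+x)\le x-\min(x^2,1)/4$ to $x=r_ix_i^Th/(1+r_is_i)$ for $i\notin S$. By Lemma \ref{design}(c), at least $c_0n/2$ of these numbers have absolute value at least $c\|h\|/\sqrt n$. Hence
\[
\Psi(\lambda+h)\le\Psi(\lambda)+\|\nabla\Psi(\lambda)\|\,\|h\|-c\|h\|^2\qquad(\|h\|\le\sqrt n).
\]
The right side is below $\Psi(\lambda)$ when $\|h\|=\sqrt n$, so by concavity larger $h$ need not be considered. Thus $\ell(b)\le\sup\Psi\le H(b)+\nn$. Integrating over the subset proves the lemma.
\end{proof}

\begin{lemma}\label{tail}
$\int_{\cB^c}(1+\|b\|^2)e^{-\ell(b)}\,db\le\exp(-cM^2p)$.
\end{lemma}

\begin{proof}
Let $b\notin\cB$ and $h=b-b_*$, so $\|h\|\ge\|b\|/2$. For $L\ge M$, use $\lambda=-h/(8L^2)$ in (\ref{dual}). The $i$th term is $\log(1+u_i)$, where $u_i=d_i(d_i-e_i)/(8L^2)\ge-1/32$.

If $|d_i|\le L$, this term is at least $u_i-u_i^2\ge(d_i^2/2-e_id_i)/(8L^2)$. Otherwise it is nonnegative, and so at least $(-d_i^2-e_id_i)/(8L^2)$. Since $\|X^Te\|\le3\sqrt p$,
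\[
8L^2\ell(b)\ge\tfrac12\|d\|^2-\tfrac32\sum_{|d_i|>L}d_i^2-3\sqrt p\,\|h\|.
\]
Take $L=\max(M,C_1\|h\|/\sqrt n)$. The sum has at most $2n/C_1^2$ terms, so by Lemma \ref{design}(b) it is at most $\|h\|^2/10$ for a large constant $C_1$. This gives $\ell(b)\ge c\min(\|h\|^2/M^2,n)$.

If $\|h\|\ge2M\sqrt n/c_0$, the choice $L=M$ and Lemma \ref{design}(c) also give
$\ell(b)\ge c_0n\log\{1+c\|h\|^2/(M^2n)\}-n$. Together the two bounds yield
\[
\ell(b)\ge cn\log\{1+\|b\|^2/(M^2n)\}\qquad(b\notin\cB).
\]
Half of the right side is at least $c'M^2p$. The other half, with the factor $1+\|b\|^2$, contributes an integral of at most $M^2n(CM)^p$. To see this, use $\int(1+\|x\|^2)^{-q}dx=\pi^{p/2}\Gamma(q-p/2)/\Gamma(q)$ with $q=cn/2-1$.
\end{proof}

Put $\theta=1/(8M^2)$. For $v\in\mathbb R^p$, define
\[
H_v(b)=\max_\lambda\{F(b,\lambda)+v^T\lambda\}+\theta v^T(b-b_*).
\]
Let $\lambda_v(b)$ be the maximizer and $\mu_v(b)=\nabla_vH_v(b)=\lambda_v(b)+\theta(b-b_*)$. As in Lemma \ref{regular},
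\begin{equation}\label{Hv}
\nabla_b^2H_v=I+O(\eta),\qquad\nabla_v^2H_v=I+O(\eta),\qquad\nabla_b\mu_v=-(1-\theta)I+O(\eta),
\end{equation}
and $\|\nabla_bH_v-\nabla H\|\le C\|v\|$. Let $\mathcal L=(\kappa^{-1/2}\mathbb Z)^n$.

\begin{lemma}\label{lattice}
There is a $CM^{-2}$-Lipschitz function $T\ge0$ on $\mathbb R^p$, with $E_QT^2\le\nn$, such that for every $b\in\cB$ some $z=z(b)\in\mathcal L$ satisfies
\[
\ell(b)\ge H_{X^Tz}(b)+\tfrac12\rho\|z\|_1-T(b)^2-\nn.
\]
\end{lemma}

\begin{proof}
Let $z$ minimize $H_{X^Tz}(b)+\rho\|z\|_1$ over $\mathcal L$, breaking ties by a fixed enumeration. A minimizer exists because $H_v(b)$ is bounded below in $v$. Put $v=X^Tz$ and $t=X\mu_v(b)$.

Changing $z_i$ by $\pm\kappa^{-1/2}$ increases $H_v$ by at most $\pm\kappa^{-1/2}t_i+2$, by (\ref{Hv}) and $\|x_i\|^2\le2\kappa$. Minimality therefore gives $|t_i|\le\rho+2\kappa^{1/2}\le2\rho$. If $z_i\ne0$, a step toward zero gives $\mathrm{sign}(z_i)t_i\le-\rho+2\kappa^{1/2}\le-\rho/2$. Hence
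\begin{equation}\label{gain}
F(b,\lambda_v)=H_v(b)-z^Tt\ge H_v(b)+\tfrac12\rho\|z\|_1.
\end{equation}
The multiplier $\lambda_v$ is feasible in (\ref{dual}). Indeed, $s=X\lambda_v=t-\theta d$ satisfies
\[
r_is_i=(e_i-d_i)(t_i-\theta d_i)\ge\theta d_i^2-(\theta M+2\rho)|d_i|-2\rho M\ge-\tfrac12.
\]
If $|\epsilon_i|\le M$, $|\delta_i|\le\rho$ and $|x_i^Tb_*|\le\rho$, then $f_i(\delta_i,s_i)=\log(1+r_is_i)$ by (\ref{exact}). For the other indices put $w_i=|d_i|+\rho$, so that $|s_i|\le2w_i$ and $|r_i|\le M+w_i$. Treating $w_i\le M$ and $w_i>M$ separately,
\[
f_i(\delta_i,s_i)-\log(1+r_is_i)\le\min(r_i^2s_i^2,|r_is_i|)+CM^3\rho^3\le CM^2w_i^2.
\]
Summing over these indices gives $\ell(b)\ge F(b,\lambda_v)-C_2M^2N(Xb)^2-\nn$.

For $b\in\cB$, at most $CnM^{-8}\le nM^{-7}$ coordinates of $Xb$ exceed $\rho/32$ in absolute value. So
\[
T(b)=C_2^{1/2}M\max_{|S|\le nM^{-7}}N(X_Sb)
\]
equals $C_2^{1/2}MN(Xb)$ on $\cB$, and never exceeds it. Lemma \ref{design}(b) bounds the Lipschitz constant of $T$, and Lemma \ref{deloc} bounds $E_QT^2$. Now use (\ref{gain}).
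\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
Let $Q_v$ have density $\pi e^{-H_v}/\cZ_v$. By (\ref{Hv}) and the Poincar\'e inequality with $\sigma=1-C\eta$,
\[
\nabla_v^2\log\cZ_v=-E_{Q_v}\nabla_v^2H_v+\mathrm{cov}_{Q_v}(\mu_v)\preceq\{-1+(1-\theta)^2+C\eta\}I\preceq-\theta I.
\]
The gradient at $v=0$ is $-E_Q\mu_0$. For $v=X^Tz$, Lemma \ref{deloc}, Jensen's inequality and Lemma \ref{design}(d) give
\[
|v^TE_Q\mu_0|\le\tfrac1{16}\rho\|z\|_1+\nn^{1/2}\|z\|\le\tfrac14\rho\|z\|_1+\tfrac18\theta\|v\|^2+\nn.
\]
Consequently,
\[
\cZ_v\le\cZ_0\exp\big(\tfrac14\rho\|z\|_1-\tfrac38\theta\|v\|^2+\nn\big).
\]
By (\ref{T2}), $W_2(Q_v,Q)\le C\|v\|$, so $(E_{Q_v}T)^2\le\nn+CM^{-4}\|v\|^2$. Sub-Gaussian concentration then gives $E_{Q_v}\exp(2T^2)\le\exp(\nn+\theta\|v\|^2/8)$.

Write $v(b)=X^Tz(b)$. Splitting $\cB$ according to the value of $z(b)$ and using Lemma \ref{lattice},
\begin{align*}
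\int_\cB\exp\{T^2+\tfrac14\theta\|v(b)\|^2\}\,\pi e^{-\ell}
&\le e^{\nn}\sum_{z\in\mathcal L}\exp\big(\tfrac14\theta\|v\|^2-\tfrac12\rho\|z\|_1\big)\,\cZ_v\,E_{Q_v}e^{2T^2}\\
&\le\cZ_0e^{\nn}\sum_{z\in\mathcal L}e^{-\rho\|z\|_1/4}.
\end{align*}
The last sum equals $\{1+2/(e^{M^6/4}-1)\}^n\le e^{\nn}$.

Let $\Pi_\cB$ have density $\pi e^{-\ell}/\cZ_\cB$ on $\cB$. Lemma \ref{norm} and Jensen's inequality now give $E_{\Pi_\cB}\{T^2+\|v(b)\|^2\}\le\nn$. On $\cB$, convexity in $v$ gives $H_v\ge H+v^T\mu_0\ge H-CM^2\sqrt p\,\|v\|$. By Lemmas \ref{norm} and \ref{lattice},
\[
\mathrm{KL}(\Pi_\cB\,|\,Q)=E_{\Pi_\cB}(H-\ell)+\log(\cZ_0/\cZ_\cB)\le\nn.
\]
Hence $W_2^2(\Pi_\cB,Q)\le\nn$ by (\ref{T2}). Finally, $\pi\le1$ and $e^{-Cp}\le\cZ_\cB<\infty$. Lemma \ref{tail} then shows that $\Pi^{\EL}$ is proper and that $W_2(\Pi^{\EL},\Pi_\cB)\to0$.
\end{proof}

\subsection*{S3. Proof of Theorem \ref{main}}

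We determine the marginals of $Q$. The same argument covers $\Pi^{\Ga}$. Indeed, if $f_i$ is replaced by $(\epsilon_i-\delta)s-s^2/2$, then $H(b)=\|\epsilon-Xb\|^2/2+\text{const}$, so $Q=\Pi^{\Ga}$, and Lemma \ref{regular} still holds.

Let $J$ be a uniformly random subset of $\{1,\dots,p\}$ of fixed size, independent of the data. In this subsection $X_j$ is a column of $X$, $X_J$ consists of the columns in $J$, and $X'$ of the others. Primes mark objects built from $X'$. Both $\langle\cdot\rangle$ and a bar denote expectation over $b'\sim Q'$. Put $\delta=X'b'$ and $s=X'\lambda'(b')$.

Let $\partial_1=\partial_\delta$ and $\partial_2=\partial_s$. For $k,l\in\{1,2\}$, let $u_k\in\mathbb R^n$ have entries $\partial_kf_i(\delta_i,s_i)$, and define
\begin{gather*}
\Delta_{kl}=\diag\{\partial_k\partial_lf_i(\delta_i,s_i)\},\qquad\Omega=X'(-X'^T\Delta_{22}X')^{-1}X'^T,\\
q_{kl}=n^{-1}\mathrm{tr}(\Delta_{kl}+\Delta_{k2}\Omega\Delta_{l2}),\qquad
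\Sigma_{kl}=n^{-1}\langle(u_k-\bar u_k)^T(u_l-\bar u_l)\rangle.
\end{gather*}
Since $\mathrm{tr}\,\Omega\le2p$, we have $q_{22}\le-1/2$ for all $b'$. Finally set
\begin{gather*}
G_{kl}=\bar q_{kl}-\Sigma_{kl},\qquad\psi=G_{12}/G_{22},\qquad A=G_{11}-\psi G_{12},\qquad w=\psi\bar u_2-\bar u_1,\\
\omega_J^2=1/A,\qquad\tau_J^2=\|w\|^2/(nA^2),\qquad Z_j^J=\sqrt n\,X_j^Tw/\|w\|\quad(j\in J).
\end{gather*}
Given $(J,X',\epsilon)$, the $Z_j^J$ are independent standard normal variables.

\begin{lemma}\label{values}
With high probability, $|\tau_J^2-\tau_{\EL}^2|+|\omega_J^2-\omega_{\EL}^2|\le\kappa^{4/3}$. In the Gaussian case the same holds with $\Ga$ in place of $\EL$.
\end{lemma}

\begin{proof}
Let $O^*(x)$ denote a quantity bounded by $CM^{C'}x$, where $C'$ is absolute and does not depend on $\alpha_0$. Write $\approx$ for equality up to $O^*(\kappa^{3/2})$, which is $o(\kappa^{4/3})$ for small $\alpha_0$. For a vector $h$ put $[h]=n^{-1}\sum_i\langle h_i\rangle$. Products of vectors are coordinatewise.

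We first show that, for $k=1,3$ in the first line and $k=0,2,4$ in the other two,
\begin{equation}\label{table}
\begin{aligned}
[a^k\delta]&\approx\kappa\mu_{k+1}V,&[a^ks]&\approx\kappa\mu_{k+1}(1-V),\\
[a^k\bar\delta^2]&\approx\kappa\mu_kR,&[a^k\bar\delta\bar s]&\approx\kappa\mu_k(V-R),&[a^k\bar s^2]&\approx\kappa\mu_kD,\\
[a^k\delta^2]&\approx\kappa\mu_k(R+V),&[a^k\delta s]&\approx-\kappa\mu_kR,&[a^ks^2]&\approx\kappa\mu_k(1-V+R).
\end{aligned}
\end{equation}
These averages are linear or quadratic forms in $b'$ and $\lambda'$. By Lemma \ref{regular}, we may replace $\lambda'$ by $\xi'-b'$ and $Q'$ by the product measure. Under that measure $b_j$ has mean $m(\beta_{0j}+\xi_j)-\beta_{0j}$ and variance $m'(\beta_{0j}+\xi_j)$. For even $k$, Lemma \ref{design}(a) lets us replace $X'^T\diag(a^k)X'$ by $\mu_kI$. For odd $k$, the pairs $(X_j^Ta^k,\xi_j)$ are i.i.d.\ normal given $\epsilon$, with covariance tending to $Ea_1^k\epsilon_1=\mu_{k+1}+O(\kappa)$. The law of large numbers and Stein's identity give (\ref{table}).

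On $|\delta|,|s|\le\rho$, the series (\ref{series}) gives, with errors $O^*(\kappa^{3/2})$,
\begin{gather*}
\partial_1g=as^2,\qquad\partial_2g=2a\delta s+a^3s^2,\qquad\partial_1^2f=-s^2,\\
\partial_1\partial_2f=-1+2as-2\delta s-3a^2s^2,\\
\partial_2^2f=-a^2+2a\delta+2a^3s-\delta^2-6a^2\delta s-3a^4s^2.
\end{gather*}
Off that square the errors are $O^*\{(\delta^2+s^2)/\rho\}$. By Lemma \ref{deloc}, their contribution to $[\,\cdot\,]$ is $O(\kappa^2)$, even after multiplication by $a$.

Next, $\Omega_{ii}=\kappa\{1+O(\eta)\}$, $\Delta_{12}=-I+O(\eta)$ and $\Delta_{22}=-\diag(a^2)+O(\eta)$. The terms containing $\Omega$ therefore add $\kappa$, $\kappa$ and $\kappa\mu_4$ to $q_{11}$, $q_{12}$ and $q_{22}$, up to $O^*(\kappa^{3/2})$. By (\ref{table}),
\[
\bar q_{11}\approx\kappa(V-R),\quad\bar q_{12}\approx-1+\kappa(V-R),\quad
\bar q_{22}\approx-1+\kappa\{(1+\mu_4)V+(5-3\mu_4)R\}.
\]
We have $u_1=-s+\partial_1g$ and $u_2=\epsilon-\delta-a^2s+\partial_2g$, where $\partial_kg=O^*(\kappa)$ everywhere. Hence $\Sigma_{11}\approx\kappa V$, $\Sigma_{12}\approx0$ and $\Sigma_{22}\approx\kappa(\mu_4-1)V$. It follows that
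\begin{gather*}
G_{11}\approx-\kappa R,\qquad G_{12}\approx-1+\kappa(V-R),\qquad G_{22}\approx-1+\kappa\{2V+(5-3\mu_4)R\},\\
\psi\approx1+\kappa\{V+(6-3\mu_4)R\},\qquad A\approx1+\kappa(6-3\mu_4)R.
\end{gather*}
Up to a vector of root mean square $O^*(\kappa^{3/2})$,
\[
w=\psi a-\{\bar\delta+(a^2-1)\bar s\}+\langle\partial_2g-\partial_1g\rangle.
\]
Therefore
\begin{align*}
\|w\|^2/n&\approx\psi^2+2\big[-a\delta-(a^3-a)s+2a^2\delta s+(a^4-a^2)s^2\big]+\big[\{\bar\delta+(a^2-1)\bar s\}^2\big]\\
&\approx\psi^2+2\kappa\{(\mu_4-3)R-V\}+\kappa\{R+(\mu_4-1)D\}\\
&\approx1+\kappa\{(7-4\mu_4)R+(\mu_4-1)D\}.
\end{align*}
Dividing by $A^2$ gives $\tau_J^2\approx\tau_{\EL}^2$, and $1/A\approx\omega_{\EL}^2$.

In the Gaussian case $u_1=-s$ and $u_2=\epsilon-\delta-s$, and (\ref{table}) is unchanged. We get $G_{11}\approx\kappa(1-V)$ and $G_{12}\approx G_{22}\approx-1+\kappa$. Thus $\psi\approx1$, $A\approx1-\kappa V$ and $\|w\|^2/n\approx[(\epsilon-\bar\delta)^2]\approx1+\kappa(R-2V)$, as required.
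\end{proof}

\begin{lemma}\label{cavity}
Let $Q_j$ be the law of $\beta_j$ under $Q$. In probability,
\[
\max_{j\in J}W_2\big(Q_j,\ \nu(\beta_{0j}+\tau_JZ_j^J,\omega_J)\big)\to0.
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $\kappa$ and $|J|$. Write $b=(t,b')$ and $\zeta_{kj}=X_j^Tu_k$. Under $Q$, the density of $t$ is proportional to its prior density times
\[
\Lambda(t)=\big\langle\exp\{H'(b')-H(t,b')\}\big\rangle.
\]

\emph{Step 1: expansion of $H$.} Fix $t$, and draw $b'\sim Q'$ independently of $X_J$. Write $\lambda=(l,\lambda'(b')+h)$, and expand $F$ to second order in $(t,l,h)$ at zero. As $X'^Tu_2=0$, the quadratic polynomial is maximized over $h$ when
\[
X'h=\Omega(\Delta_{12}X_Jt+\Delta_{22}X_Jl).
\]
What remains is a quadratic in $(t,l)$, with linear coefficients $\zeta_{kj}$ and Hessian blocks
\[
X_J^T(\Delta_{kk'}+\Delta_{k2}\Omega\Delta_{k'2})X_J=q_{kk'}I+o_P(1).
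\]
This equality holds because the inner matrices are independent of $X_J$ and have bounded norm. In particular, the maximizing $l$ is $O_P(1)$.

The vectors $X_j$ and $\Omega\Delta_{k2}X_j$ are conditionally centered normal, with covariance matrices of norm $O(1/n)$. At the maximizer of the polynomial, the changes in $\delta$ and $s$ therefore have Euclidean norm $O_P(1)$ and maximum norm $o_P(1)$. The third derivatives of the $f_i$ are bounded. So at that point $F$ differs from the polynomial by $o_P(1)$, and $\|F_\lambda\|=o_P(1)$. By strong concavity,
\begin{equation}\label{expand}
H(t,b')-H'(b')=\sum_{j\in J}\Big\{t_j\zeta_{1j}+\frac{q_{11}t_j^2}2-\frac{(\zeta_{2j}+q_{12}t_j)^2}{2q_{22}}\Big\}+o_P(1).
\end{equation}

\emph{Step 2: the law of the coefficients.} As functions of $b'$, the matrices $\Delta_{kl}$ and $\Omega$ are bounded in operator norm and Lipschitz in Frobenius norm. Thus $q_{kl}$ is $O(n^{-1/2})$-Lipschitz, and $q_{kl}=\bar q_{kl}+o_P(1)$.

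The $u_k$ are Lipschitz, and $\|\bar u_k\|^2=O(n)$. By the Poincar\'e inequality their covariance matrices have bounded norm, and
\[
n^{-1}(u_k-\bar u_k)^T(u_l-\bar u_l)=\Sigma_{kl}+o_P(1),\qquad
n^{-1}(u_k-\bar u_k)^T(\tilde u_l-\bar u_l)=o_P(1).
\]
Here a tilde marks an independent draw from $Q'$.

We now use the projection argument of Diaconis and Freedman (1984). For fixed reals $c_{kj}$, put $v_j=\sum_kc_{kj}(u_k-\bar u_k)$ and $\varphi=\langle\exp(\mathrm i\sum_jX_j^Tv_j)\rangle$. Averaging over $X_J$,
\[
E\varphi=\Big\langle e^{-\sum_j\|v_j\|^2/(2n)}\Big\rangle,\qquad
E|\varphi|^2=\Big\langle e^{-\sum_j\|v_j-\tilde v_j\|^2/(2n)}\Big\rangle=(E\varphi)^2+o_P(1).
\]
Hence, given all the data, the pairs $(\zeta_{1j},\zeta_{2j})$, $j\in J$, are asymptotically independent normal vectors under $Q'$, with means $(\bar\zeta_{1j},\bar\zeta_{2j})$ and covariance $(\Sigma_{kl})$. The approximation is in the weak topology, in probability, and these parameters are tight.

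\emph{Step 3: integration.} The choice $\lambda=(0,\lambda'(b'))$ shows that
\begin{equation}\label{ui}
H(t,b')-H'(b')\ge\sum_{j\in J}t_j\zeta_{1j}-C\|t\|^2.
\end{equation}
The $\zeta_{1j}$ are Lipschitz in $b'$, so $\langle e^{2(H'-H)}\rangle=O_P(1)$. This uniform integrability allows us to insert (\ref{expand}) and the normal law of Step 2 into $\Lambda(t)$.

In the resulting normal integral, the factor $e^{-t_j\zeta_{1j}}$ contributes $\exp(-t_j\bar\zeta_{1j}+\Sigma_{11}t_j^2/2)$ and shifts the mean of $\zeta_{2j}$ by $-\Sigma_{12}t_j$. We obtain
\begin{align*}
\log\Lambda(t)&=\sum_{j\in J}\Big\{\frac12\log\frac{\bar q_{22}}{G_{22}}-t_j\bar\zeta_{1j}-\frac{G_{11}t_j^2}2+\frac{(\bar\zeta_{2j}+G_{12}t_j)^2}{2G_{22}}\Big\}+o_P(1)\\
&=\log\Lambda(0)+\sum_{j\in J}\big(t_jX_j^Tw-At_j^2/2\big)+o_P(1).
\end{align*}
By Pr\'ekopa's theorem, $-\log\Lambda(t)-\|t\|^2/4$ is convex. The pointwise approximation is therefore uniform on compact sets, and $\Lambda(t)\le\exp\{O_P(1)(1+\|t\|)-\|t\|^2/4\}$. Multiply by the prior and normalize. Since the $\beta_{0j}$, $j\in J$, are tight and $X_j^Tw/A=\tau_JZ_j^J$, the claim follows.
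\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider the Polish space of pairs consisting of a real number and a distribution with finite second moment, with $W_2$ as the metric on the second factor. Let $\cM_n$ be the empirical distribution of the pairs $(\beta_{0j},Q_j)$. Let $\cM_{\tau,\omega}$ be the law of $(B,\nu(B+\tau Z,\omega))$, and let $\mathcal K$ be the compact set of $(\tau,\omega)$ allowed in the theorem. By (\ref{T2}), the map $y\mapsto\nu(y,\omega)$ is $1$-Lipschitz.

Lemma \ref{cavity} with $|J|=1$ shows that the mean measures $E\cM_n$ are tight. Let $n\to\infty$ and then $|J|\to\infty$. By tightness, the empirical distribution of $(\beta_{0j},Q_j)_{j\in J}$ approaches $\cM_n$ in the bounded Lipschitz metric, in probability. That of $(\beta_{0j},Z_j^J)_{j\in J}$ approaches the law of $(B,Z)$. By Lemmas \ref{values} and \ref{cavity}, the bounded Lipschitz distance from $\cM_n$ to $\{\cM_{\tau,\omega}:(\tau,\omega)\in\mathcal K\}$ tends to zero in probability.

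To strengthen this to $W_2$, we check uniform integrability, with constants that may depend on $\kappa$. Take $J=\{j\}$, and restrict to the event that the data are regular and $\|\epsilon\|^2\le2n$. By (\ref{ui}), $\log\Lambda(\pm1)\le|\bar\zeta_{1j}|+C$. Strong concavity gives $H(0,b')\le H'(b')+\zeta_{2j}^2$, so $\log\Lambda(0)\ge-\bar\zeta_{2j}^2-C$ by Jensen's inequality. Strong log-concavity then shows that the mode $\hat t_j$ of $\Lambda$ satisfies
\[
|\hat t_j|\le C(1+|\bar\zeta_{1j}|+\bar\zeta_{2j}^2).
\]
The $\bar\zeta_{kj}$ are conditionally normal with bounded variance. So $\hat t_j$ has a bounded fourth moment on the event, uniformly in $j$ and $n$. The mode of $Q_j$ lies between $0$ and $\beta_{0j}+\hat t_j$, and hence its second moment is at most $C(1+\beta_{0j}^2+\hat t_j^2)$. For a uniform index $j$, this bound is uniformly integrable by Condition 3. Therefore $\min_{\mathcal K}W_2(\cM_n,\cM_{\tau,\omega})\to0$ in probability.

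Choose a minimizer $(\tau,\omega)$, and couple a uniform index $j$ with $(B,Z)$ so as to attain the distance. Draw $(B_j,Z_j)$ from the conditional law given $j$, independently over $j$. The average of these laws is that of $(B,Z)$, so the empirical distribution of the $(B_j,Z_j)$ converges to it in $W_2$. Moreover, in probability,
\[
\frac1p\sum_j\big\{(\beta_{0j}-B_j)^2+W_2^2\big(Q_j,\nu(B_j+\tau Z_j,\omega)\big)\big\}\to0.
\]
By the Lipschitz property we may replace $B_j$ by $\beta_{0j}$. This proves the Gaussian case. For BEL, use $\sum_jW_2^2(\Pi_j^{\EL},Q_j)\le W_2^2(\Pi^{\EL},Q)$ and Theorem \ref{approx} with $K=11$.
\end{proof}

\subsection*{S4. Proofs of Theorems \ref{select}--\ref{flat}}

For either posterior, put $Y_j=\beta_{0j}+\tau Z_j$. Theorem \ref{main} gives
\begin{equation}\label{means}
p^{-1}\sum_j\{\bar\beta_j-m(Y_j,\omega)\}^2\le\kappa^{10}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{select}]
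The proportion of zeros converges to $\Pr(B=0)$. Hence the empirical distributions of $(\beta_{0j},Z_j)$ over the zero and the non-zero coefficients converge to the corresponding conditional laws of $(B,Z)$.

By (\ref{means}), $|\bar\beta_j-m(Y_j,\omega)|\le\kappa^2$ for all but $\kappa^6p$ indices. The function $m(\cdot,\omega)$ is odd and increasing, and its derivative is bounded below on compact sets, uniformly for $\omega$ near $1$. Let $z_\pm=z_\alpha\pm\kappa^{3/2}$. The threshold $m(\tau z_\pm,\omega)$ therefore selects $\{j:|Y_j|>\tau z_\pm\}$, up to $O(\kappa^2p)$ indices. Its false positive rate is below $\alpha$ for $z_+$ and above $\alpha$ for $z_-$. Both rates are monotone in the threshold, so
\[
\mathrm{TP}(\alpha)=\mathcal P(\tau^2)+O(\kappa^{3/2}),\qquad
\mathcal P(x)=\Pr(|x^{-1/2}B+Z|>z_\alpha\mid B\ne0).
\]
The function $\mathcal P$ is smooth near $1$, with $\mathcal P'(1)=-c_\alpha$. Subtract the expansions for the two posteriors.
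\end{proof}

\begin{proof}[Proof of Theorem \ref{risk}]
Let $\mathcal R(\tau^2,\omega^2)=E\{m(B+\tau Z,\omega)-B\}^2$, the expectation being over $(B,Z)$. Since $m(\cdot,\omega)$ is $1$-Lipschitz, (\ref{means}) gives
$p^{-1}\|\bar\beta-\beta_0\|^2=\mathcal R(\tau^2,\omega^2)+O(\kappa^5)$.
If $P\equiv0$, then $\mathcal R=\tau^2$ and $m'=1$, and the result follows.

In the other case $B$ has all moments. The derivatives of $m$ are cumulants of a strongly log-concave law and grow at most polynomially in $y$. Thus $\mathcal R$ is smooth near $(1,1)$. Here $m(Y)=E(B\mid Y)$, so $\mathcal R(1,\cdot)$ is minimized at $1$, and the derivative in $\omega^2$ vanishes. By the heat equation, the derivative in $\tau^2$ is
\[
E[m'(Y)^2+\{m(Y)-B\}m''(Y)]=E\{m'(Y)^2\}.
\]
A first-order expansion completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flat}]
Under the flat prior the posterior of $b$ does not depend on $\beta_0$. We may therefore apply Theorem \ref{main} with $\beta_0=0$.

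(a) Replacing $X$ by $XO$, with $O$ orthogonal, replaces $\bar\beta-\beta_0$ by $O^T(\bar\beta-\beta_0)$. The direction of this vector is thus uniform and independent of its length. By (\ref{means}), $\hat\tau^2=\|\bar\beta-\beta_0\|^2/p$ is within $2\kappa^{4/3}$ of $\tau_{\EL}^2$, or of $\tau_{\Ga}^2$ in the Gaussian case. The largest absolute error over the zero coefficients is $\hat\tau(2\log p)^{1/2}\{1+o_P(1)\}$. The errors of the finitely many non-zero coefficients are $O_P(1)$. Both claims follow.

(b) For all but $\kappa^4p$ indices, $W_2(\Pi_j^{\EL},N(Y_j,\omega^2))\le\kappa^3$. This is the $L^2$ distance between the quantile functions. They are monotone, and the normal one is locally Lipschitz. So for these indices the interval endpoints are $Y_j\pm z_\alpha\omega+O(\kappa^2)$. The proportion covered is therefore
\[
\int_{|x|\le z_\alpha\omega/\tau}\phi(x)\,dx+O(\kappa^2).
\]
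Finally, $\omega/\tau=1+(\mu_4-1)\kappa/2+O(\kappa^{4/3})$.
\end{proof}

\section*{References}
\begin{description}\small
\item[] Barbier, J., W.-K. Chen, D. Panchenko, and M. S\'aenz (2021). ``Performance of Bayesian Linear Regression in a Model with Mismatch.'' \textit{arXiv:2107.06936}.
\item[] Bedoui, A., and N.A. Lazar (2020). ``Bayesian Empirical Likelihood for Ridge and Lasso Regressions.'' \textit{Computational Statistics and Data Analysis} 145, 106917.
\item[] Bobkov, S.G., and M. Ledoux (2000). ``From Brunn--Minkowski to Brascamp--Lieb and to Logarithmic Sobolev Inequalities.'' \textit{Geometric and Functional Analysis} 10, 1028--1052.
\item[] Chang, J., C.Y. Tang, and T.T. Wu (2018). ``A New Scope of Penalized Empirical Likelihood with High-dimensional Estimating Equations.'' \textit{Annals of Statistics} 46, 3185--3216.
\item[] Chang, J., C.Y. Tang, and Y. Zhu (2024). ``Bayesian Penalized Empirical Likelihood and Markov Chain Monte Carlo Sampling.'' \textit{arXiv:2412.17354}.
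\item[] Chaudhuri, S., D. Mondal, and T. Yin (2017). ``Hamiltonian Monte Carlo Sampling in Bayesian Empirical Likelihood Computation.'' \textit{Journal of the Royal Statistical Society, Ser.\ B} 79, 293--320.
\item[] Chen, S.X., L. Peng, and Y.-L. Qin (2009). ``Effects of Data Dimension on Empirical Likelihood.'' \textit{Biometrika} 96, 711--722.
\item[] Cheng, Y., and Y. Zhao (2022). ``Empirical Likelihood Based Bayesian Variable Selection.'' \textit{arXiv:2206.05204}.
\item[] Diaconis, P., and D. Freedman (1984). ``Asymptotics of Graphical Projection Pursuit.'' \textit{Annals of Statistics} 12, 793--815.
\item[] El Karoui, N., D. Bean, P.J. Bickel, C. Lim, and B. Yu (2013). ``On Robust Regression with High-dimensional Predictors.'' \textit{Proceedings of the National Academy of Sciences} 110, 14557--14562.
\item[] Fang, K.-T., and R. Mukerjee (2006). ``Empirical-type Likelihoods Allowing Posterior Credible Sets with Frequentist Validity: Higher-order Asymptotics.'' \textit{Biometrika} 93, 723--733.
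\item[] Gordon, Y. (1988). ``On Milman's Inequality and Random Subspaces Which Escape Through a Mesh in $\mathbb R^n$.'' \textit{Lecture Notes in Mathematics} 1317, 84--106.
\item[] Hjort, N.L., I.W. McKeague, and I. Van Keilegom (2009). ``Extending the Scope of Empirical Likelihood.'' \textit{Annals of Statistics} 37, 1079--1111.
\item[] Im, K.S., and P. Schmidt (2008). ``More Efficient Estimation under Non-normality When Higher Moments Do Not Depend on the Regressors, Using Residual Augmented Least Squares.'' \textit{Journal of Econometrics} 144, 219--233.
\item[] Lahiri, S.N., and S. Mukhopadhyay (2012). ``A Penalized Empirical Likelihood Method in High Dimensions.'' \textit{Annals of Statistics} 40, 2511--2540.
\item[] Lazar, N.A. (2003). ``Bayesian Empirical Likelihood.'' \textit{Biometrika} 90, 319--326.
\item[] Lyubarskii, Y., and R. Vershynin (2010). ``Uncertainty Principles and Vector Quantization.'' \textit{IEEE Transactions on Information Theory} 56, 3491--3501.
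\item[] Ng, K., W. Yu, and H.D. Bondell (2025). ``Expectation-propagation for Bayesian Empirical Likelihood Inference.'' \textit{arXiv:2510.21174}.
\item[] Owen, A.B. (1988). ``Empirical Likelihood Ratio Confidence Intervals for a Single Functional.'' \textit{Biometrika} 75, 237--249.
\item[] Owen, A.B. (1991). ``Empirical Likelihood for Linear Models.'' \textit{Annals of Statistics} 19, 1725--1747.
\item[] Owen, A.B. (2001). \textit{Empirical Likelihood}. Chapman and Hall/CRC.
\item[] Park, T., and G. Casella (2008). ``The Bayesian Lasso.'' \textit{Journal of the American Statistical Association} 103, 681--686.
\item[] S\'aenz, M., and P. Sur (2026). ``Characterizing Finite-Dimensional Posterior Marginals in High-Dimensional GLMs via Leave-One-Out.'' \textit{arXiv:2601.00091}.
\item[] Shen, X., and L. Xu (2026). ``An Improved Dimensional Growth Rate for Empirical Likelihood.'' \textit{arXiv:2612.22418}.
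\item[] Talagrand, M. (2011). \textit{Mean Field Models for Spin Glasses, Volume I}. Springer.
\item[] Tang, C.Y., and C. Leng (2010). ``Penalized High-dimensional Empirical Likelihood.'' \textit{Biometrika} 97, 905--920.
\item[] Tang, R., and Y. Yang (2022). ``Bayesian Inference for Risk Minimization via Exponentially Tilted Empirical Likelihood.'' \textit{Journal of the Royal Statistical Society, Ser.\ B} 84, 1257--1286.
\item[] Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
\item[] Vexler, A., G. Tao, and A.D. Hutson (2014). ``Posterior Expectation Based on Empirical Likelihoods.'' \textit{Biometrika} 101, 711--718.
\item[] Wang, S., H. Weng, and A. Maleki (2020). ``Which Bridge Estimator Is the Best for Variable Selection?'' \textit{Annals of Statistics} 48, 2791--2823.
\item[] Zhong, X., and M. Ghosh (2016). ``Higher-order Properties of Bayesian Empirical Likelihood.'' \textit{Electronic Journal of Statistics} 10, 3011--3044.
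\end{description}

\end{document}
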